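\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JE}{\mathsf{JE}}
\newcommand{\JEM}{\mathsf{JEM}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\newcommand{\jp}{\ax{j+}_1}
\newcommand{\jpp}{\ax{j+}_2}
\newcommand{\pr}{\,{:}\,}

\title{The price of propositional axioms in\\ explicit non-normal modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

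\begin{document}

\maketitle

\begin{abstract}
Rohani and Studer realize the monotonic modal logic $\EM$ in a justification logic $\JEM$ whose propositional axioms are left open. We show that this choice determines how far their theorem can be made efficient. Let the constant specification be schematic, axiomatically appropriate and decidable in polynomial time. If all tautologies form one axiom scheme, then realizations can be computed in polynomial time, but $\JEM$ is $\PS$-complete, and so is checking realizations of one fixed theorem of $\EM$. Under the same assumptions the Logic of Proofs is $\PS$-complete, in contrast to its known $\Pi^p_2$ bound over a finite propositional axiomatization. Over a finite axiomatization, $\EM$ has realizations of polynomial length if and only if Extended Frege is polynomially bounded.
\end{abstract}

\section{Introduction}

In justification logic~\cite{AF19,KS19}, the reasons behind modal statements are terms of the language. The link to modal logic is given by realization theorems, which say that the boxes in a modal theorem can be filled with terms so that the result is provable. The first such theorem is Artemov's realization of $\mathsf{S4}$ in the Logic of Proofs $\LP$~\cite{Art01}.

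Motivated by deontic paradoxes, Rohani and Studer~\cite{RS21} carry this program over to the non-normal modal logics $\mathsf E$ and $\EM$. Their logics $\JE$ and $\JEM$ have two sorts of terms. In $\JEM$, a reason $t$ for an obligation $F$ and a proof $\lambda$ of $F\to G$ combine to a reason $\m(\lambda,t)$ for $G$. Their realization procedure starts from a cut-free modal proof, which may be exponentially long. Since $\EM$ is only $\mathrm{coNP}$-complete~\cite{Var89}, one may hope for much more: realizations that are short, easy to find and easy to check.

How much of this can be achieved depends on a detail that is not specified in~\cite{RS21}, namely the propositional axioms. Two conventions are in use. One takes finitely many schemes~\cite{Art01}; we call this a \emph{finite base}. The other admits all tautologies~\cite{AF19}; we call this the \emph{full base} and count it as one scheme. The choice is irrelevant for completeness and for the existence of realizations. However, over a finite base the term $\lambda$ above has to spell out its propositional reasoning, whereas over the full base a constant stands for it.

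The known complexity bounds concern finite bases. Kuznets~\cite{Kuz00} proved that $\LP$ is in $\Pi^p_2$, although $\mathsf{S4}$ is $\PS$-complete~\cite{Lad77}. N.~Krupski~\cite{Kru06} proved that provability of formulas $\lambda\pr F$ is in $\NP$. Matching lower bounds are due to Milnikel~\cite{Mil07} and to Buss and Kuznets~\cite{BK12}. Higher complexities are known for logics of several interacting agents~\cite{Ach15}. One might expect that the full base adds one level of the polynomial hierarchy to the bounds for $\LP$, because recognizing an axiom becomes a $\mathrm{coNP}$ problem.

In the present paper, we show that it raises the complexity to $\PS$, for $\LP$ as well as for $\JEM$. The lower bound already holds for checking realizations of the single formula
\begin{equation}\label{eq:fixed}
\Box\top\to\Box(\Box\top\to\Box\top)\ .
\end{equation}
In return, the full base makes realizations easy to find. For constant specifications that are schematic, axiomatically appropriate and decidable in polynomial time, such as the total one, we obtain the following picture.

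\begin{center}
\small
\begin{tabular}{l|l|l}
 & finite base & full base\\ \hline
provability in $\JEM$ & in $\Pi^p_2$ & $\PS$-complete\\
checking realizations of \eqref{eq:fixed} & in $\NP$ & $\PS$-complete\\
realizations of $\EM$ & exist iff Extended Frege & computable in\\
\quad of polynomial length & is polynomially bounded & polynomial time
\end{tabular}
\end{center}

The two upper bounds for finite bases are adaptations of~\cite{Kuz00,Kru06}. The closest predecessor of the last line is the realization procedure for $\mathsf{S4}$ of Brezhnev and Kuznets~\cite{BrK06}. It is polynomial in a cut-free proof, while our bounds refer to the formula alone.

The lower bound rests on two observations. First, no instance of $X\leftrightarrow\kappa\pr X$ is a tautology, since the formula $X$ cannot mention $\kappa\pr X$. Thus the subformula relation can imitate a quantifier prefix. The same mechanism underlies Baader's theorem that Boolean unification with free function symbols is $\PS$-complete~\cite{Baa98}. To use it, we must force several occurrences of a term to prove the same formula, as in the single-conclusion logic of V.~Krupski~\cite{Kru01}. Our logics have no such principle. The second observation, which is the main new step, is that the principle can be enforced inside a proof term: one occurrence of $!\nu$ provides only one fact about $\nu$, however often that fact is used.

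\section{Justification logic}

We recall the systems of~\cite{RS21}. The proof terms, justification terms and formulas of $\JEM$ are given by
\begin{align*}
\lambda &::= \alpha_i \mid \xi_i \mid (\lambda\cdot\lambda) \mid\ !\lambda\ , \qquad
t ::= x_i \mid (t+t) \mid \m(\lambda,t)\ ,\\
F &::= P_i \mid \bot \mid (F\to F) \mid \lambda\pr F \mid [t]F\ .
\end{align*}
Here the $\alpha_i$ are constants and the $\xi_i$ and $x_i$ are variables. In $\JE$, proof terms are also closed under $+$, and the justification terms are the expressions $\e(\lambda)$. We put $\neg F:=F\to\bot$ and $\top:=\neg\bot$, and define $\wedge$ and $\vee$ as usual. Application associates to the left and implication to the right. The \emph{length} of an expression is its number of symbols, without sharing of subterms.

Consider the following schemes:
\[
\begin{array}{ll}
\ax{j} & \lambda\pr(F\to G)\to(\kappa\pr F\to\lambda\cdot\kappa\pr G)\\
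\ax{jt} & \lambda\pr F\to F\\
\ax{j4} & \lambda\pr F\to\ !\lambda\pr\lambda\pr F\\
\ax{jm} & \lambda\pr(F\to G)\to([t]F\to[\m(\lambda,t)]G)\\
\jpp & ([t]F\vee[s]F)\to[t+s]F\\
\jp & (\lambda\pr F\vee\kappa\pr F)\to(\lambda+\kappa)\pr F\\
\ax{je} & (\lambda\pr(F\to G)\wedge\lambda\pr(G\to F))\to([\e(\lambda)]F\to[\e(\lambda)]G)\\
\ax{je+} & ([\e(\lambda)]F\vee[\e(\kappa)]F)\to[\e(\lambda+\kappa)]F
\end{array}
\]
The logic $\JEM$ has the first five, and $\JE$ has the first three and the last three. The logic $\LP$ is $\JE$ without justification terms and without \ax{je} and \ax{je+}. We let $\LL$ range over these three logics. In addition, each of them has a base of propositional axioms.

Atoms and formulas of the form $\lambda\pr F$ or $[t]F$ are called \emph{prime}. The \emph{skeleton} of a formula results from replacing its distinct outermost prime subformulas with distinct atoms. A formula is a \emph{tautology} if its skeleton is one.

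\begin{definition}[Base]
A \emph{finite base} consists of the substitution instances of finitely many propositional tautologies that, with modus ponens, axiomatize classical logic. The \emph{full base} consists of one scheme \ax{taut}, whose instances are all tautologies.
\end{definition}

\begin{definition}[Constant specification]
A \emph{constant specification} $\CS$ is a set of pairs $(\alpha,A)$ of a constant and an axiom; we then say that $\alpha$ justifies $A$. It is \emph{axiomatically appropriate} if every axiom is justified by some constant. It is \emph{schematic} if the axioms justified by each constant form a union of schemes. The rules of $\LL_\CS$ are modus ponens and axiom necessitation, which yields $\alpha\pr A$ for $(\alpha,A)\in\CS$.
\end{definition}

Let $\eps$ map atoms to truth values and terms to sets of formulas. Under $\eps$, the formula $\lambda\pr F$ is true iff $F\in\eps(\lambda)$, the formula $[t]F$ is true iff $F\in\eps(t)$, and the connectives are classical.

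\begin{definition}[Basic model]
The map $\eps$ is a \emph{basic evaluation} for $\CS$ if it makes true all instances of the axiom schemes other than \ax{jt} and all $\alpha\pr A$ with $(\alpha,A)\in\CS$. It is a \emph{basic model} if it also makes \ax{jt} true.
\end{definition}

This restates the definition in~\cite{RS21}. For either kind of base and any $\CS$, the logic $\LL_\CS$ is sound and complete with respect to basic models~\cite{Mkr97,RS21}.

The conditions on basic evaluations are closure conditions. Hence for each set $\Gamma$ of prime formulas there is a least basic evaluation $\eps_\Gamma$ for $\CS$ that makes $\Gamma$ true. Write $X\cdot Y:=\{G\mid F\to G\in X\text{ for some }F\in Y\}$. If $\tau$ is a proof term, or a justification term of $\JEM$, then $\eps_\Gamma(\tau)$ consists of the formulas that $\Gamma$ assigns to $\tau$ together with
\begin{equation}\label{eq:least}
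\begin{array}{ll}
\{A\mid(\tau,A)\in\CS\} & \text{if $\tau$ is a constant,}\\
\eps_\Gamma(\lambda)\cdot\eps_\Gamma(\tau') & \text{if $\tau$ is $\lambda\cdot\tau'$ or $\m(\lambda,\tau')$,}\\
\eps_\Gamma(\tau')\cup\eps_\Gamma(\tau'') & \text{if $\tau$ is $\tau'+\tau''$,}\\
\{\lambda\pr F\mid F\in\eps_\Gamma(\lambda)\} & \text{if $\tau$ is $!\lambda$.}
\end{array}
\end{equation}
We put $|\lambda|:=\eps_\emptyset(\lambda)$. The next two lemmas go back to Mkrtychev~\cite{Mkr97} and N.~Krupski~\cite{Kru06}.

\begin{lemma}\label{l:prune}
Let $\eps$ be a basic evaluation for $\CS$. Let $\eps^\dagger$ agree with $\eps$ on atoms and justification terms, and define by recursion on $F$
\[
F\in\eps^\dagger(\lambda)\quad\text{iff}\quad F\in\eps(\lambda)\text{ and $F$ is true under }\eps^\dagger .
\]
Then $\eps^\dagger$ is a basic model for $\CS$.
\end{lemma}

\begin{proof}
Axiom \ax{jt} holds by definition. If $F\to G\in\eps^\dagger(\lambda)$ and $F\in\eps^\dagger(\kappa)$, then $G$ is true and belongs to $\eps(\lambda\cdot\kappa)$. This gives \ax{j}, and the cases of \ax{j4} and $\jp$ are similar. In the remaining schemes, formulas $\lambda\pr F$ occur only as premises, so shrinking $\eps(\lambda)$ keeps them true. Thus all axioms are true under $\eps^\dagger$, and therefore so is $\alpha\pr A$ for $(\alpha,A)\in\CS$.
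\end{proof}

\begin{lemma}\label{l:least}
For any base and any constant specification $\CS$,
\begin{enumerate}
\item $\LL_\CS\vdash\lambda\pr F$ iff $F\in|\lambda|$;
\item $\JEM_\CS\vdash[s]F\to[t]G$ iff $G\in\eps_{\{[s]F\}}(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
From right to left, use induction along~\eqref{eq:least}. From left to right, apply soundness to $\eps_\emptyset^\dagger$ and $\eps_{\{[s]F\}}^\dagger$, respectively.
\end{proof}

A \emph{realization} of a modal formula is obtained by replacing each occurrence of $\Box$ with some $[t]$, where $t$ is a justification term of $\JEM$. It is \emph{correct} if it is provable in $\JEM_\CS$. An occurrence is \emph{negative} if it lies in an odd number of antecedents of implications, and \emph{positive} otherwise. A realization is \emph{normal} if the negative occurrences of $\Box$ receive distinct variables.

\section{Complexity}

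Our main result is the following.

\begin{theorem}[Lower bound]\label{th:lower}
Let the base be full and let $\CS$ be schematic and axiomatically appropriate. The following problems are $\PS$-hard.
\begin{enumerate}
\item Given a formula $\lambda\pr F$ without variables and without $+$, decide whether $\LL_\CS\vdash\lambda\pr F$. Here $\LL$ is any of $\LP$, $\JE$ and $\JEM$.
\item Given a normal realization of~\eqref{eq:fixed}, decide whether it is correct.
\end{enumerate}
\end{theorem}

The matching upper bound is established in Appendix~\ref{ap:upper}.

\begin{theorem}[Upper bounds]\label{th:upper}
Let $\LL$ be $\LP$ or $\JEM$, and let $\CS$ be schematic and decidable in polynomial time. Over the full base, $\LL_\CS$ is in $\PS$. Over a finite base, $\LL_\CS$ is in $\Pi^p_2$, and the two problems of Lemma~\ref{l:least} are in $\NP$.
\end{theorem}

\begin{corollary}
Let the base be full and let $\CS$ be schematic, axiomatically appropriate and decidable in polynomial time. Then $\LP_\CS$, $\JEM_\CS$ and the correctness problem for realizations of~\eqref{eq:fixed} are $\PS$-complete.
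\end{corollary}

In the rest of this section we prove Theorem~\ref{th:lower}. Fix constants $\alpha$, $\beta_{\ax j}$, $\beta_{\ax{j4}}$ and, in the case of $\JEM$, $\beta_{\ax{jm}}$ that justify all instances of \ax{taut}, \ax{j}, \ax{j4} and \ax{jm}, respectively. They need not be distinct, and they may justify further schemes. To account for this, call a formula \emph{valid} if it is true in all basic models for the \emph{empty} constant specification. All axioms are valid, and validity is preserved by modus ponens.

\subsection{Terms with a single conclusion}

\begin{definition}[Network]
The \emph{names} are the proof terms $\nu_1:=\alpha\cdot\alpha$ and $\nu_{i+1}:=\alpha\cdot\nu_i$. The \emph{networks} are the proof terms
\[
w::=\nu_i\mid\ !\nu_i\mid(w\cdot w)\ .
\]
An \emph{assignment} $\rho$ maps each name to a formula. It extends to a partial function on networks by $\rho(!\nu_i):=\nu_i\pr\rho(\nu_i)$ and
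\[
\rho(u\cdot v):=G\quad\text{if $\rho(u)$ and $\rho(v)$ are defined and }\rho(u)=\rho(v)\to G\ .
\]
\end{definition}

This is unambiguous, since $\alpha$ is not a network. By induction on $i$, the set $|\nu_i|$ contains all tautologies and only valid formulas.

Let $w$ be a network that is built from names among $\nu_1,\dots,\nu_k$ by $p$ applications. We define
\[
\sigma(w):=\alpha\,\cdot\,!\nu_1\cdots\,!\nu_k\cdot
\underbrace{\beta_{\ax{j4}}\cdots\beta_{\ax{j4}}}_{k}\cdot
\underbrace{\beta_{\ax j}\cdots\beta_{\ax j}}_{p}
\]
and, with distinct justification variables $x$ and $y$,
\begin{align*}
F_w&:=\sigma(w)\pr w\pr(\top\to\top)\ ,\\
R_w&:=[x]\top\to[\m(\sigma(w)\cdot\beta_{\ax{jm}},x)]\bigl([y]\top\to[\m(w,y)]\top\bigr)\ .
\end{align*}
Note that $R_w$ is a normal realization of~\eqref{eq:fixed}. Statements about $R_w$ refer to $\JEM$, and statements about $F_w$ to any of the three logics.

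\begin{lemma}[Single conclusions]\label{l:single}
Let $w$ be a network.
\begin{enumerate}
\item If some assignment $\rho$ of tautologies has $\rho(w)=\top\to\top$, then $F_w$ and $R_w$ are provable.
\item If $F_w$ or $R_w$ is provable, then $\rho(w)$ is defined for some assignment $\rho$ of valid formulas.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G:=w\pr(\top\to\top)$ and $G':=\top\to([y]\top\to[\m(w,y)]\top)$. By Lemma~\ref{l:least}, $F_w$ is provable iff $G\in|\sigma(w)|$, and $R_w$ is provable iff $G'\in|\sigma(w)\cdot\beta_{\ax{jm}}|$.

For the first claim, let $H_1,\dots,H_{2k+p}$ list
\begin{itemize}
\item the formulas $\nu_i\pr\rho(\nu_i)$, which belong to $|!\nu_i|$;
\item the instances $\nu_i\pr\rho(\nu_i)\to\ !\nu_i\pr\rho(!\nu_i)$ of \ax{j4};
\item the instances $u\pr\rho(u)\to(v\pr\rho(v)\to u\cdot v\pr\rho(u\cdot v))$ of \ax{j}, one for each of the $p$ applications $u\cdot v$.
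\end{itemize}
By induction, $u\pr\rho(u)$ follows from this list by modus ponens for every subnetwork $u$ of $w$. Hence $H_1\to\dots\to H_{2k+p}\to G$ is a tautology. It belongs to $|\alpha|$, and so $G\in|\sigma(w)|$. For $G'$, append the instance $G\to([y]\top\to[\m(w,y)]\top)$ of \ax{jm} to the list.

For the second claim, unfold~\eqref{eq:least}. Each $!\nu_i$ occurs just once in $\sigma(w)$. Thus there are formulas $A_i\in|\nu_i|$ such that $G$, respectively $G'$, follows by modus ponens from axioms and
\[
\Gamma:=\{\nu_1\pr A_1,\dots,\nu_k\pr A_k\}\ .
\]
In the case of $G'$, add $[y]\top$ to $\Gamma$. Put $\rho(\nu_i):=A_i$ for $i\le k$ and $\rho(\nu_i):=\top$ otherwise. These formulas are valid.

Let $\eps$ be the least basic evaluation for the empty constant specification that makes $\Gamma$ true. Then $\eps(\alpha)=\emptyset$, and hence $\eps(\nu_i)=\{A_i\}$ for $i\le k$. By induction on the subnetworks $u$ of $w$, we have $\eps(u)=\{\rho(u)\}$ if $\rho(u)$ is defined, and $\eps(u)=\emptyset$ otherwise.

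The $A_i$ are true in the basic model $\eps^\dagger$, and therefore so is $\Gamma$. It follows that $G$, respectively $G'$, is true under $\eps^\dagger$. In the first case we get $\top\to\top\in\eps(w)$. In the second case we get $\top\in\eps(\m(w,y))=\eps(w)\cdot\{\top\}$. In both cases $\eps(w)\neq\emptyset$, so $\rho(w)$ is defined.
\end{proof}

\subsection{Quantified Boolean formulas}

It is $\PS$-complete~\cite{SM73} to decide the truth of sentences
\[
\Phi=\exists X_1\forall Y_1\dots\exists X_q\forall Y_q\,\psi\ ,
\]
where $\psi$ is built from the quantified variables and $\bot$ by $\to$. Replacing $\psi$ with $\neg\neg\psi$, we may assume that $\psi$ is a negation.

Given $\Phi$, we use the first few names as pairwise distinct names $o$, $c$, $g$, $h$, names $a_i$ and $b_i$ for $i\le q$, and names $f_\theta$ and $c_\theta$ for each implication $\theta$ occurring in $\psi$. Define networks by
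\[
w_\bot:=\ !o\ ,\qquad w_{X_i}:=a_i\,\cdot\,!o\ ,\qquad w_{Y_i}:=\ !b_i\ ,\qquad
w_{\eta\to\zeta}:=f_{\eta\to\zeta}\cdot w_\zeta\ .
\]
The following networks are called \emph{tests}:
\begin{align}
&c_\theta\cdot(w_\theta\cdot w_\eta)\quad\text{and}\quad c_\theta\cdot w_\zeta
 &&\text{for each $\theta=\eta\to\zeta$ occurring in $\psi$,}\label{t:imp}\\
&b_i\,\cdot\,!o\cdot w_{X_1}\cdots w_{X_i} &&\text{for each $i\le q$,}\label{t:order}\\
&c\cdot g\quad\text{and}\quad c\cdot w_\psi\ .\label{t:top}
\end{align}
Let $u_1,\dots,u_l$ be the tests and put $w_\Phi:=h\cdot u_1\cdots u_l$. This network is computable from $\Phi$ in polynomial time.

\begin{lemma}\label{l:true}
If $\Phi$ is true, then some assignment $\rho$ of tautologies has $\rho(w_\Phi)=\top\to\top$.
\end{lemma}

\begin{proof}
Choose propositional formulas $B_i(Y_1,\dots,Y_{i-1})$ that express Skolem functions for the $X_i$. Put $Z:=o\pr\top$ and, by recursion on $i$,
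\begin{align*}
X_i^*&:=\neg Z\to B_i(Y_1^*,\dots,Y_{i-1}^*)\ ,\\
D_i&:=Z\to X_1^*\to\dots\to X_i^*\to\top\ ,\\
Y_i^*&:=b_i\pr D_i\ .
\end{align*}
Extend the translation by $\bot^*:=Z$ and $(\eta\to\zeta)^*:=\eta^*\to\zeta^*$.

Then $\psi^*$ is a tautology. Indeed, assign truth values to the prime formulas. If $Z$ is true, then so is $\psi^*$, whose consequent is $Z$. If $Z$ is false, then $\psi^*$ has the value that $\psi$ takes when the $X_i$ are given by the Skolem functions, so it is true again.

Now assign the tautologies
\begin{gather*}
\rho(o):=\top\ ,\qquad \rho(a_i):=Z\to X_i^*\ ,\qquad \rho(b_i):=D_i\ ,\\
\rho(f_{\eta\to\zeta}):=\zeta^*\to(\eta^*\to\zeta^*)\ ,\qquad \rho(c_{\eta\to\zeta}):=\zeta^*\to\top\ ,\\
\rho(g):=\psi^*\ ,\qquad \rho(c):=\psi^*\to\top\ ,\qquad
\rho(h):=\underbrace{\top\to\dots\to\top}_{l}\to(\top\to\top)\ .
\end{gather*}
By induction, $\rho(w_\theta)=\theta^*$. Hence each test has the value $\top$, and the claim follows.
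\end{proof}

\begin{lemma}\label{l:false}
If $\rho(w_\Phi)$ is defined for some assignment $\rho$ of valid formulas, then $\Phi$ is true.
\end{lemma}

\begin{proof}
All tests have values. Write $\theta^*:=\rho(w_\theta)$, $Z:=\bot^*=o\pr\rho(o)$ and $D_i:=\rho(b_i)$, so that $Y_i^*=b_i\pr D_i$. Whenever $\rho(\nu\cdot u)$ and $\rho(\nu\cdot v)$ are both defined, we have $\rho(u)=\rho(v)$, since both are the antecedent of $\rho(\nu)$. Therefore the tests give us the following:
\begin{itemize}
\item by \eqref{t:imp}, $(\eta\to\zeta)^*=\eta^*\to\zeta^*$ for each implication occurring in $\psi$;
\item by \eqref{t:order}, $D_i=Z\to X_1^*\to\dots\to X_i^*\to G_i$ for some formula $G_i$;
\item by \eqref{t:top}, $\psi^*=\rho(g)$, so $\psi^*$ is valid.
\end{itemize}

For each $S\subseteq\{1,\dots,q\}$ we construct a basic model $\eps_S$ for the empty constant specification. All atoms are false. We put
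\begin{gather*}
\eps_S(b_i):=\{D_i\}\ \text{ for }i\in S\ ,\qquad
\eps_S(!\lambda):=\{\lambda\pr F\mid F\in\eps_S(\lambda)\}\ ,\\
\eps_S(\lambda+\kappa):=\eps_S(\lambda)\cup\eps_S(\kappa)\ ,
\end{gather*}
where the last clause is absent for $\JEM$. All other terms are mapped to $\emptyset$. By induction on $\lambda$,
\begin{equation}\label{eq:split}
\eps_S(\lambda)=\bigcup_{j\in S}\eps_{\{j\}}(\lambda)\ ,
\end{equation}
and each member of $\eps_{\{j\}}(\lambda)$ has the form $\kappa_1\pr\dots\pr\kappa_r\pr D_j$ with $r\ge0$.

The only implications of this form are the $D_j$. Their antecedent $Z$ is shorter than every $D_j$, so it belongs to no $\eps_S(\kappa)$. Hence $\eps_S(\lambda)\cdot\eps_S(\kappa)=\emptyset$, and \ax{j} holds. The other closure conditions are immediate. Since $\eps_S(o)=\emptyset$, the formula $Z$ is false, and so each $D_j$ is true. The members of $\eps_S(!\lambda)$ are true by definition. Thus \ax{jt} holds by induction on terms, and $\eps_S$ is a basic model.

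Clearly $Y_i^*$ is true under $\eps_S$ iff $i\in S$. Next consider a subformula $\lambda\pr F$ of $X_i^*$. For $j\ge i$, the formula $F$ is shorter than $D_j$, and hence $F\notin\eps_{\{j\}}(\lambda)$. By~\eqref{eq:split}, the truth value of $X_i^*$ under $\eps_S$ therefore depends only on $S\cap\{1,\dots,i-1\}$. In other words, it is a function $s_i$ of the truth values of $Y_1^*,\dots,Y_{i-1}^*$.

Under every $\eps_S$, the valid formula $\psi^*$ is true and $\bot^*$ is false. Thus $s_1,\dots,s_q$ are Skolem functions for $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The formulas $F_{w_\Phi}$ and $R_{w_\Phi}$ have the required form and are computable from $\Phi$ in polynomial time. By Lemmas~\ref{l:single}, \ref{l:true} and~\ref{l:false}, each of them is provable iff $\Phi$ is true.
\end{proof}

\begin{remark}
The only property of $\CS$ that we used is the existence of the constants fixed above. Moreover, the derivation of $F_{w_\Phi}$ for true $\Phi$ does not use \ax{jt}. Hence the first part of Theorem~\ref{th:lower} also holds for $\mathsf{J4}$, which is $\LP$ without \ax{jt}.
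\end{remark}

\section{Realization}

We now turn from checking realizations to finding them. We say that $\EM$ has \emph{short realizations} if there is a polynomial $p$ such that each theorem of $\EM$ of length $n$ has a correct realization of length at most $p(n)$.

\begin{theorem}[Length of realizations]\label{th:real}
Let $\CS$ be schematic and axiomatically appropriate.
\begin{enumerate}
\item Over the full base, one can compute in polynomial time from a modal formula $A$ a normal realization of $A$ that is correct whenever $\EM\vdash A$.
\item Over a finite base, $\EM$ has short realizations iff Extended Frege is polynomially bounded. In that case they can be chosen normal.
\end{enumerate}
\end{theorem}

We use a standard fact of proof complexity, see~\cite{CR79} and~\cite[Sections~4.4 and~4.5]{Kra95}. For any finite base, Extended Frege is polynomially bounded iff
\begin{equation}\label{eq:EF}
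\parbox{0.8\textwidth}{every propositional tautology has a tree-like proof from the base whose number of lines is polynomial in the length of the tautology.}
\end{equation}

We also need the following well-known property of $\EM$, compare~\cite{Var89}. If $k$ is an occurrence of $\Box$ in a modal formula $B$, then $B_k$ denotes the formula in its scope.

\begin{lemma}\label{l:EM}
Suppose $\EM\vdash B$. For each outermost occurrence $k$ of $\Box$ in $B$, replace $\Box B_k$ with a fresh atom $Q_k$. The result is a tautological consequence of the formulas $Q_k\to Q_l$ such that $k$ is negative, $l$ is positive and $\EM\vdash B_k\to B_l$.
\end{lemma}

\begin{proof}
The cut-free classical sequent calculus together with the rule that infers $\Box C\supset\Box D$ from $C\supset D$ is sound and complete for $\EM$, see~\cite{LL00,RS21}. Take a derivation of ${}\supset B$ and cut off each branch at the conclusion of its lowest modal inference. In what remains, the formulas on the left of a sequent stem from negative subformula occurrences of $B$ outside the scope of any $\Box$, and those on the right from positive ones. After the replacement we have a propositional derivation whose additional leaves are sequents $Q_k\supset Q_l$ of the stated kind.
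\end{proof}

\subsection{The construction}

For each tautology $T$ we fix a proof term $\lceil T\rceil$ with $T\in|\lceil T\rceil|$. Over the full base, this is one fixed constant for \ax{taut}. Over a finite base, we take a tree-like proof of the skeleton of $T$ with the least number of lines. We replace each axiom with a constant for its scheme and each modus ponens with an application. The length of $\lceil T\rceil$ is then linear in the number of lines.

Let $A$ be a modal formula of length $n$ and modal depth $D$. An occurrence of $\Box$ has \emph{level} $d$ if it is in the scope of exactly $d-1$ others. A \emph{pair of level $d$} is a pair $(i,j)$ of occurrences of level $d$ with $i$ negative and $j$ positive. It is \emph{linked} if $\EM\vdash A_i\to A_j$. We write $A_i^r$ for the realization of $A_i$, once the boxes in it have received their terms.

For $d=D,\dots,1$ we define a term $t_j$ for each positive occurrence $j$ of level $d$. Each negative occurrence $i$ receives its own variable $x_i$. We also define a list $\mathcal H_d$ of formulas $H$, each with a \emph{witness} $\kappa$ such that $H\in|\kappa|$. We maintain the following invariant:
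\begin{equation}\label{eq:inv}
\parbox{0.8\textwidth}{for each linked pair $(i,j)$ of level $d$, the formula $[x_i]A_i^r\to[t_j]A_j^r$ is a tautological consequence of $\mathcal H_d$.}
\end{equation}
We start with the empty list $\mathcal H_{D+1}$. Level $d$ is treated in three steps.

\begin{enumerate}
\item For a pair $(i,j)$ of level $d$, let $I_{ij}$ be $A_i^r\to A_j^r$ if the pair is linked and $\top$ otherwise. Let $C_d$ be the conjunction of all these $I_{ij}$. The outermost boxes of $A_i\to A_j$ have level $d+1$ in $A$, and they have the same polarity as in $A$. Hence Lemma~\ref{l:EM} and~\eqref{eq:inv} show that
\[
T_d:=H_1\to\dots\to H_m\to C_d
\]
is a tautology, where $\mathcal H_{d+1}=(H_1,\dots,H_m)$. With the witnesses $\kappa_1,\dots,\kappa_m$ of this list, we put
\[
\mu_d:=\lceil T_d\rceil\cdot\kappa_1\cdots\kappa_m\ .
\]
Then $C_d\in|\mu_d|$.

\item Put $\pi_{ij}:=\lceil C_d\to I_{ij}\rceil$. Let $t_j$ be the sum of the terms $\m(\pi_{ij}\cdot\mu_d,x_i)$ over all negative $i$ of level $d$. If there is no such $i$, let $t_j$ be a fresh variable.

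\item The list $\mathcal H_d$ begins with $\mu_d\pr C_d$, witnessed by $!\mu_d$. For each pair $(i,j)$ of level $d$, it further contains $\pi_{ij}\pr(C_d\to I_{ij})$, witnessed by $!\pi_{ij}$, the axioms
\begin{gather*}
\pi_{ij}\pr(C_d\to I_{ij})\to(\mu_d\pr C_d\to\pi_{ij}\cdot\mu_d\pr I_{ij})\ ,\\
\pi_{ij}\cdot\mu_d\pr(A_i^r\to A_j^r)\to([x_i]A_i^r\to[\m(\pi_{ij}\cdot\mu_d,x_i)]A_j^r)\ ,
\end{gather*}
and the fewer than $n$ instances of $\jpp$ that lead from $[\m(\pi_{ij}\cdot\mu_d,x_i)]A_j^r$ to $[t_j]A_j^r$. Each axiom is witnessed by a fixed constant for its scheme. This gives~\eqref{eq:inv}.
\end{enumerate}

The resulting realization $A^r$ is normal. The members of $\mathcal H_1$ are provable by Lemma~\ref{l:least} and \ax{jt}. So if $\EM\vdash A$, then $A^r$ is correct by Lemma~\ref{l:EM} and~\eqref{eq:inv}.

Each list $\mathcal H_d$ has $O(n^3)$ members with skeletons of bounded length. Hence all tautologies $T$ used above have skeletons of length $O(n^3)$. Let $s\ge1$ bound the lengths of the corresponding terms $\lceil T\rceil$. The witness $!\mu_{d+1}$ is used only once in $\mu_d$, so the length of $\mu_d$ exceeds that of $\mu_{d+1}$ by $O(n^3s)$. Thus each $\mu_d$ has length $O(n^4s)$, and $A^r$ has length $O(n^6s)$.

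\subsection{Proof of Theorem~\ref{th:real}}

Over the full base we have $s=1$. Moreover, all $\lceil T\rceil$ are the same constant, so the terms do not depend on which pairs are linked. They can be written down from the levels and polarities of the boxes alone. This proves the first claim.

Now let the base be finite. If~\eqref{eq:EF} holds, then $s$ is polynomial in $n$, and we obtain short normal realizations.

For the converse, let $F^\flat$ result from $F$ by deleting all prefixes $\lambda\pr$ and $[t]$. This maps each propositional axiom to a propositional axiom. It maps every other axiom of $\JEM$ to an instance of $P\to P$ or of $(P\vee P)\to P$. Let $\Gamma=\{[t']\top\}$ for some justification term $t'$. We claim that for $F\in\eps_\Gamma(\tau)$, the formula $F^\flat$ has a tree-like proof from the base whose number of lines is linear in the length of $\tau$. This follows by induction along~\eqref{eq:least}. Axioms and $\top$ need a bounded number of lines, each $\cdot$ and each $\m$ adds one modus ponens, and $+$ and $!$ add nothing.

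Suppose that $\EM$ has short realizations, and let $G$ be a propositional tautology. Then $\Box\top\to\Box G$ has a correct realization $[t']\top\to[t]G$ of polynomial length. By Lemma~\ref{l:least} we have $G\in\eps_{\{[t']\top\}}(t)$. Since $G^\flat=G$, the claim yields~\eqref{eq:EF}. \qed

\section{Conclusion}

For schematic and axiomatically appropriate constant specifications, the efficiency of the realization theorem for $\EM$ depends on the propositional base. Over a finite base, a polynomial bound on realizations would imply $\NP=\mathrm{coNP}$, and a superpolynomial lower bound would give one for Extended Frege. Over the full base, realizations can be produced in polynomial time without any modal proof. However, checking a given realization is then $\PS$-hard, even for a fixed formula of modal depth two.

The lower bound also bears on the Logic of Proofs. Unless the polynomial hierarchy collapses, its complexity advantage over $\mathsf{S4}$ depends on the presentation of classical logic: with all tautologies as axioms and the total constant specification, both logics are $\PS$-complete.

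For $\JE$ we have proved only the lower bound. Axiom \ax{je} has the same justification term on both sides, so the recursion~\eqref{eq:least}, on which our upper bounds rest, does not extend to it.

\appendix

\section{Upper bounds}\label{ap:upper}

A \emph{pattern} is a formula or term that may contain \emph{unknowns} for formulas, proof terms and justification terms. The atoms, constants and variables of the language count as symbols without arguments. A \emph{system} consists of finitely many equations between patterns and finitely many \emph{marked} formula patterns. A \emph{solution} replaces the unknowns with expressions of the right sort, such that the two sides of each equation become identical and each marked pattern becomes a tautology.

The order in the following proof plays the role of the linear constant restrictions used in~\cite{Baa98}.

\begin{lemma}\label{l:system}
Solvability of systems is in $\PS$. For systems without marked patterns it is in $\NP$.
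\end{lemma}

\begin{proof}
An \emph{arrangement} is a partition of all subpatterns of the system into classes of patterns of the same sort, together with a linear order on the classes, such that
\begin{enumerate}
\item the two sides of each equation lie in the same class;
\item any two members of a class that are not unknowns have the same outermost symbol, and their corresponding arguments lie in the same classes;
\item the classes of the arguments of a pattern precede the class of the pattern.
\end{enumerate}
A class is \emph{free} if it consists of unknowns. It is \emph{prime} if it contains an atom or a pattern $\lambda\pr F$ or $[t]F$. Every other class of formulas contains $\bot$ or an implication.

An arrangement determines a game. The classes of formulas receive truth values in the given order. Player $\exists$ chooses the values of the free classes, and player $\forall$ those of the prime classes. The other values are computed by truth tables. Player $\exists$ wins if the classes of all marked patterns are true. We show that the system is solvable iff $\exists$ has a winning strategy for some arrangement.

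Given a solution, put two subpatterns in the same class iff they denote the same expression. Order the classes by the lengths of these expressions, breaking ties arbitrarily. This is an arrangement. At a free class, let $\exists$ play the truth value of its formula. Here the formulas of earlier prime classes have the values chosen by $\forall$, and all other prime formulas are false. The formula of a later prime class is different from the current formula and at least as long, so it does not occur in it. Hence at the end of a play, all classes carry the values of their formulas under a single valuation of the prime formulas. The marked patterns denote tautologies, so $\exists$ wins.

Conversely, let a winning strategy be given. We assign expressions to the classes in order. A free class of terms gets a variable. A class that is not free gets its outermost symbol applied to the expressions of the argument classes. For a free class of formulas, the move of $\exists$ is a Boolean function of the values of the earlier prime classes. This class gets a Boolean combination of their formulas that expresses this function. All equations now hold. Any valuation of the prime formulas induces a play that follows the strategy, so the marked patterns become tautologies.

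An arrangement has polynomial size, and its game can be solved in polynomial space. Without marked patterns, it suffices to guess an arrangement.
\end{proof}

From now on, $\LL$ and $\CS$ are as in Theorem~\ref{th:upper}.

\begin{lemma}\label{l:member}
Given a finite set $\Gamma$ of prime formulas, a term $\tau$ and a formula $G$, deciding $G\in\eps_\Gamma(\tau)$ is in $\PS$ over the full base and in $\NP$ over a finite base.
\end{lemma}

\begin{proof}
We build a system nondeterministically, starting with the goal $(\tau,G)$. A goal $(\tau',U)$, where $U$ is a pattern, is processed in one of the following ways, with $V$ a fresh unknown.
\begin{itemize}
\item Choose a formula $H$ that $\Gamma$ assigns to $\tau'$ and add the equation $U=H$.
\item If $\tau'$ is a constant, choose a scheme that it justifies. If this is \ax{taut}, mark $U$. Otherwise equate $U$ with the scheme, written with fresh unknowns.
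\item If $\tau'$ is $\lambda\cdot\tau''$ or $\m(\lambda,\tau'')$, pass to the goals $(\lambda,V\to U)$ and $(\tau'',V)$.
\item If $\tau'$ is a sum, choose a summand $\tau''$ and pass to $(\tau'',U)$.
\item If $\tau'$ is $!\lambda$, add the equation $U=\lambda\pr V$ and pass to $(\lambda,V)$.
\end{itemize}
If no option applies, the run fails. Whether a constant justifies a scheme is found by testing a most general instance of the scheme, or $P\to P$ in the case of \ax{taut}. Each subterm occurrence of $\tau$ is visited at most once, so a run takes polynomial time. By~\eqref{eq:least}, we have $G\in\eps_\Gamma(\tau)$ iff some run produces a solvable system. Now apply Lemma~\ref{l:system}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The claim about $\NP$ follows from Lemmas~\ref{l:least} and~\ref{l:member}. For the rest we argue as in~\cite{Kuz00}. Given a set $\Gamma$ of prime subformulas of $F$, let $v_\Gamma$ be the Boolean valuation under which a prime formula is true iff it belongs to $\Gamma$. We claim that $\LL_\CS\nvdash F$ iff there is such a set $\Gamma$ for which
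\begin{enumerate}
\item $F$ is false under $v_\Gamma$;
\item $G$ is true under $v_\Gamma$ whenever $\lambda\pr G\in\Gamma$;
\item no prime subformula of $F$ outside $\Gamma$ is true under $\eps_\Gamma$.
\end{enumerate}
If $F$ is not provable, then it is false in some basic model. Let $\Gamma$ consist of the prime subformulas of $F$ that are true there. The first two conditions are clear, and the third follows from the minimality of $\eps_\Gamma$. Conversely, the last two conditions imply by induction that $\eps_\Gamma^\dagger$ agrees with $v_\Gamma$ on all subformulas of $F$. So $F$ is false in a basic model by Lemma~\ref{l:prune}.

By Lemma~\ref{l:member}, the three conditions can be checked in $\PS$ over the full base and in $\mathrm{coNP}$ over a finite base. This gives the stated bounds.
\end{proof}

\end{document}
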